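\documentclass[11pt]{article}
\usepackage[margin=2.7cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\DeclareMathOperator{\Ad}{Ad}
\DeclareMathOperator{\conv}{conv}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\im}{Im}
\newcommand{\R}{\mathbb R}
\newcommand{\C}{\mathbb C}
\newcommand{\E}{\mathbb E}
\newcommand{\fg}{\mathfrak g}
\newcommand{\cD}{\mathcal D}
\newcommand{\cV}{\mathcal V}
\newcommand{\eps}{\varepsilon}

\title{\textbf{Hamiltonian engineering via pulses:\\ the spectral bound up to an additive error}}
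\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study the effective Hamiltonians that ideal single-qubit pulses produce in a network of qubits with identical couplings $\beta XX+\gamma YY+\delta ZZ$. Beschastnyi, Patel and Tinoco showed that a target can be engineered when the sum of the norms of its interaction terms is small. We prove that, on any graph and with full local control, the time overhead of a target is at most $\lambda+Cr$. Here $r$ is the largest Euclidean norm of the target couplings at one qubit, $C$ depends only on $\beta,\gamma,\delta$, and $\lambda$ is the value of an explicit semidefinite program, or zero if $\beta,\gamma,\delta$ take both signs. On the complete graph $\lambda$ is also a lower bound, so it gives the optimal overhead, including the leading constant, whenever $r=o(\lambda)$. For couplings of one sign, the Euclidean norm in $r$ cannot be replaced by an $\ell^p$ norm with $p>2$. We prove an analogous estimate for pulses about the $X$ axis only. If in that case $\gamma=\delta$, we obtain a spectral criterion without remainder and, for nonzero field and $\delta\ne0$, the exact radius of the largest centered Euclidean ball of realizable coefficients on every graph.
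\end{abstract}

\section{Introduction}

A network of $N$ qubits with fast local control is modeled by the system
\begin{equation}\label{eq:system}
i\dot U=\Big(H_0+\sum_l u_lH_l\Big)U,\qquad
H_0=\omega\sum_{j=1}^NZ_j+\sum_{j\sim k}(\beta X_jX_k+\gamma Y_jY_k+\delta Z_jZ_k).
\end{equation}
The last sum runs over the edges of a graph $\Gamma$, the matrix $A=\diag(\beta,\gamma,\delta)$ is nonzero, and the controls $u_l$ are unbounded. The $H_l$ are either all the $X_j$ and $Y_j$ (\emph{$X,Y$ controls}) or only the $X_j$ (\emph{$X$-controls}). They generate the pulse group $G$, with Lie algebra $\fg$. Following Beschastnyi, Patel and Tinoco~\cite{BPT}, we say that a Hamiltonian \emph{can be engineered} if it lies in $\conv(\Ad_GH_0)+\fg$.

They determine the affine hull of the orbitope $\conv(\Ad_GH_0)$, and their Theorem~1.6 exhibits an explicit convex body inside it. That body comes from producing the interaction terms one after another, so in a large network it is much smaller than the orbitope. This leads to the question:
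\begin{center}
\emph{How fast can all the interactions of a large network be engineered at once?}
\end{center}

For Ising couplings on the complete graph, Wocjan, Janzing and Beth~\cite{WJB} bounded the required time from below by the modulus of the smallest eigenvalue of the target coupling matrix, and from above by a weighted chromatic index. In~\cite{JWB} they showed that the cost of time reversal depends on the signs of the eigenvalues of $A$. Computing the optimal time is NP-hard already for Ising targets~\cite{BHK}. Garcia-de-Andoin and Sanz~\cite{GS} give an upper bound by $\sqrt3$ times the Euclidean norm of the vector of all ratios of target to drift couplings.

Closest to our work is that of Friese, Kum, Harrow and Kliesch~\cite{FKHK}. For pulses that multiply each interaction term by a phase, they combine a semidefinite relaxation with Krivine's Gaussian rounding~\cite{Kri} and obtain an approximation ratio $O(\sqrt m)$ for $m$ terms. For signs, the Grothendieck-type inequalities of~\cite{CW,AMMN} show that the worst-case gap of such a relaxation is logarithmic. These estimates are multiplicative. Gaussian sign rounding, in particular, loses a factor $\pi/2$ even when all correlations are very weak. The estimate proved here is additive, has leading constant one, and covers all couplings $A$ and all two-body targets.

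We begin with $X,Y$ controls. Single-qubit terms then lie in $\fg$, and it suffices to consider targets
\[
H_a=\sum_{j\sim k}\sum_{p,q=1}^3(a_{jk})_{pq}\,\sigma_j^p\sigma_k^q,\qquad(\sigma^1,\sigma^2,\sigma^3)=(X,Y,Z).
\]
We regard $a$ as a real symmetric $3N\times3N$ matrix whose $3\times3$ blocks $a_{jk}$ vanish unless $j\sim k$. Throughout, $|\cdot|$ is the Euclidean or Frobenius norm, $\|\cdot\|$ is the operator norm, and $\alpha_1\ge\alpha_2\ge\alpha_3$ are the numbers $|\beta|,|\gamma|,|\delta|$ in decreasing order.

\begin{definition}
The \emph{overhead} and the \emph{row norm} of $a$ are
\[
T(a)=\min\{t\ge0:H_a\in t\conv(\Ad_GH_0)+\fg\},\qquad
r(a)=\max_j\Big(\sum_k|a_{jk}|^2\Big)^{1/2}.
\]
\end{definition}

Thus $H_a$ can be engineered exactly when $T(a)\le1$. In this notation, \cite[Theorem~1.6(2)]{BPT} states that
\begin{equation}\label{eq:old}
T(a)\le\frac1{\kappa_0}\sum_{j\sim k}|a_{jk}|,\qquad
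\kappa_0=\min\Big\{\alpha_1,\frac{\alpha_1+\alpha_2-\alpha_3}{\sqrt3}\Big\}.
\end{equation}

\begin{definition}
If $A\succeq0$, let $\cD$ be the set of symmetric $3\times3$ matrices $D$ with $\alpha_3I\preceq D\preceq\alpha_1I$ and $\Tr D=\Tr A$. The \emph{spectral bound} of a symmetric matrix $a$ with zero diagonal blocks is
\[
\lambda(a)=\min\{t\ge0:\ a+t\diag(D_1,\dots,D_N)\succeq0\text{ for some }D_1,\dots,D_N\in\cD\}.
\]
If $A\preceq0$, we apply this definition to $(-A,-a)$. If $A$ is indefinite, we set $\lambda(a)=0$. Finally, $\lambda_\Gamma(a)$ is the minimum of $\lambda(a')$ over all such matrices $a'$ that agree with $a$ on the edges of $\Gamma$.
\end{definition}

Both quantities are computed by semidefinite programs in the variables $t$ and $tD_j$. For the Heisenberg coupling $A=I$, the number $-\lambda(a)$ is the smallest eigenvalue of $a$. Our main result is the upper bound in the following theorem. The lower bound is the positivity argument of~\cite{WJB}.

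\begin{theorem}\label{thm:main}
Consider~\eqref{eq:system} with $X,Y$ controls. There is a constant $C$, depending only on $\beta,\gamma,\delta$, such that for every $N$, every graph $\Gamma$ and every target $a$,
\[
\lambda_\Gamma(a)\le T(a)\le\lambda(a)+C\,r(a).
\]
In particular, if $\Gamma$ is complete, then $0\le T(a)-\lambda(a)\le C\,r(a)$.
\end{theorem}

On the complete graph, the overhead of every target with bounded coefficients is therefore $\lambda(a)+O(\sqrt N)$. As an example, let $A$ be semidefinite, let $x^1,\dots,x^n\in\{\pm1\}^N$ be orthogonal, and put $a=J\otimes A$ with $J=nI-\sum_sx^s(x^s)^T$. Then $\lambda(a)=N-n$, as one sees for $A\succeq 0$ by taking $D_j=A$ in one direction and a partial trace in the other. Also $r(a)=|A|\sqrt{n(N-n)}$. Hence $T(a)=(1+o(1))N$ for $1\le n=o(N)$: to leading order, $n$ collective interactions cost no more than one. For these targets, \eqref{eq:old} gives a bound of order at least $N^2$, the Euclidean norm of all couplings has order $N\sqrt n$, and Gaussian sign rounding in the Ising case gives $(\pi/2+o(1))N$.

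Like~\eqref{eq:old}, the next criterion uses only the norms of the blocks. On the complete graph it is the best such criterion, up to the remainder. We write $\rho$ for the spectral radius.

\begin{corollary}\label{cor:norms}
In the setting of Theorem~\ref{thm:main}, let $A$ be semidefinite and put
\[
\kappa=\min\Big\{\alpha_1,\frac{\alpha_1+\alpha_2}{\sqrt2},\frac{\alpha_1+\alpha_2+\alpha_3}{\sqrt3}\Big\}\ge\kappa_0 .
\]
Let $w$ be a symmetric $N\times N$ matrix with nonnegative entries, supported on the edges. If $|a_{jk}|\le w_{jk}$ for all $j,k$, then $T(a)\le\rho(w)/\kappa+C\,r(w)$. If $\Gamma$ is complete, some such $a$ has $T(a)\ge\rho(w)/\kappa$.
\end{corollary}

For semidefinite $A$, the largest overhead on the complete graph under the constraint $|a_{jk}|\le1$ is thus $N/\kappa+O(\sqrt N)$, whereas~\eqref{eq:old} gives $\binom N2/\kappa_0$.

The first two parts of the next proposition show that Theorem~\ref{thm:main} becomes false if rows are measured in $\ell^p$ with $p>2$, or if $\lambda$ is replaced by $\lambda_\Gamma$ in the upper bound. The third part adapts the truncation argument of~\cite{CW} and shows what $\lambda_\Gamma$ does control.

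\begin{proposition}\label{prop:limits}
Consider $X,Y$ controls and a fixed semidefinite $A$.
\begin{enumerate}
\item There is a sequence of targets on complete graphs with $\limsup\lambda(a)\le1<\liminf T(a)$ and $r(a)=O(1)$, such that $\max_j\sum_k|a_{jk}|^p\to0$ for every $p>2$.
\item There is a sequence of targets on complete multipartite graphs with $r(a)\to0$ and $\limsup\lambda_\Gamma(a)\le1<\liminf T(a)$.
\item If $\Gamma$ has maximum degree $\Delta$, then $T(a)\le C\log(2+\Delta)\,\lambda_\Gamma(a)$, where $C$ depends only on $A$.
\end{enumerate}
\end{proposition}

We turn to $X$-controls. Put $L_j=Z_j-iY_j$ and let $\re$ denote the Hermitian part of an operator. The Hamiltonians considered in~\cite{BPT} can be written as
\begin{equation}\label{eq:HX}
\beta\sum_{j\sim k}X_jX_k+\re\Big(\omega\sum_jb_jL_j+\frac{\delta-\gamma}2\sum_{j\sim k}c_{jk}L_jL_k+\frac{\delta+\gamma}2\sum_{j\sim k}d_{jk}L_jL_k^\dagger\Big),
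\end{equation}
where $b\in\C^N$, the complex matrix $c$ is symmetric, $d$ is Hermitian, and $c,d$ are supported on the edges. The sufficient condition of \cite[Theorem~1.6(1)]{BPT} is
\begin{equation}\label{eq:oldX}
\sum_j|b_j|+\sum_{j\sim k}(|c_{jk}|+|d_{jk}|)\le1 .
\end{equation}
Identify $b_j$ with $(\re b_j,\im b_j)\in\R^2$, and let $a$ be the symmetric matrix with blocks
\[
a_{jk}=\frac12\begin{pmatrix}\re(d_{jk}+c_{jk})&\im(c_{jk}-d_{jk})\\ \im(c_{jk}+d_{jk})&\re(d_{jk}-c_{jk})\end{pmatrix}.
\]
Put $r_X=r(a)+(|b|\max_j|b_j|)^{1/2}$. Let $\lambda_X$ be the least $t$ for which there are symmetric $2\times2$ matrices $D_j$ of trace $t$ with
\begin{equation}\label{eq:momentX}
\begin{pmatrix}t&b^T\\ b&a+\diag(D_1,\dots,D_N)\end{pmatrix}\succeq0 .
\end{equation}

\begin{theorem}\label{thm:X}
Consider~\eqref{eq:system} with $X$-controls on any graph $\Gamma$.
\begin{enumerate}
\item There is an absolute constant $C$ such that~\eqref{eq:HX} can be engineered whenever $\lambda_X+Cr_X\le1$. If $\Gamma$ is complete and $\omega(\delta^2-\gamma^2)\ne0$, the condition $\lambda_X\le1$ is necessary.
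\item Let $\gamma=\delta$, and let $w$ be the matrix of moduli of the entries of the complex matrix $\hat d=\left(\begin{smallmatrix}0&b^\dagger\\ b&d\end{smallmatrix}\right)$. Then~\eqref{eq:HX} can be engineered whenever $\rho(w)\le1$. If $\Gamma$ is complete, $\omega\delta\ne0$ and $\rho(w)>1$, then some target with the same moduli cannot be engineered.
\item Let $\gamma=\delta$, and let $q$ be the size of a largest clique of $\Gamma$. Then~\eqref{eq:HX} can be engineered whenever
\[
\sum_j|b_j|^2+\sum_{j\sim k}|d_{jk}|^2\le\frac{q+1}{2q}.
\]
If $\omega\delta\ne0$, this constant is optimal for every $\Gamma$.
\end{enumerate}
\end{theorem}

\begin{remark}
Since $\rho(w)$ is at most the left side of~\eqref{eq:oldX}, part~2 contains that criterion when $\gamma=\delta$. The constants $C$ have not been optimized, and for small networks \eqref{eq:old} and~\eqref{eq:oldX} can be better than the estimates involving $C$. As in~\cite{BPT}, pulses are ideal and their number is not counted.
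\end{remark}

Section~\ref{sec:random} restates the problem in terms of random rotations. Section~\ref{sec:orbitope} contains the geometric lemmas and the rounding statement behind the additive bounds. We deduce the theorems in Section~\ref{sec:applications}. The rounding statement and Proposition~\ref{prop:limits} are proved in the appendix.

\section{Pulses and random rotations}\label{sec:random}

Let $K=\conv SO(3)$. For unit vectors $u,v$, the average of all rotations taking $v$ to $u$ is $uv^T$. By the singular value decomposition, $K$ therefore contains every matrix whose nuclear norm (the sum of its singular values) is at most one.

\begin{lemma}\label{lem:random}
For $X,Y$ controls, $T(a)\le t$ if and only if there are jointly distributed random matrices $Q_j\in K$ with
\[
a_{jk}=t\,\E\,Q_jAQ_k^T\qquad(j\sim k).
\]
The $Q_j$ can then be chosen in $SO(3)$.
\end{lemma}

\begin{proof}
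Conjugation by an element of $G$ rotates the Pauli vector at site $j$ by an arbitrary $R_j\in SO(3)$, and turns the coupling of the edge $jk$ into $R_jAR_k^T$. Convex combinations are expectations. Given $Q_j\in K$, choose conditionally independent rotations $R_j$ with conditional means $Q_j$. Then $\E R_jAR_k^T=\E Q_jAQ_k^T$ for $j\ne k$. Since $0\in K$, a representation for one value of $t$ gives one for every larger value.
\end{proof}

Mixing distributions shows that $T$ is subadditive. We will remove small errors with the following form of Krivine's sine rounding~\cite{Kri}, which is also the rounding used in~\cite{FKHK}.

\begin{lemma}\label{lem:sine}
Let $\eta>0$, and let $W\succeq-\eta I$ be a symmetric $3N\times3N$ matrix whose rows have Euclidean norm at most $\eta$. Then there are centered random unit vectors $u_j\in\R^3$ with $W_{jk}=12\eta\,\E u_ju_k^T$ for all $j\ne k$.
\end{lemma}

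\begin{proof}
Let $B$ be $\pi W/(8\eta)$ with its diagonal entries replaced by zero, so that $B\succeq-\frac\pi4I$. Let $\sin[B]$ be its entrywise sine. The absolute row sums of $\sin[B]-B$ are at most $(\pi/8)^3/6<1-\pi/4$. Hence $I+\sin[B]$ is the covariance matrix of a centered Gaussian vector. By the arcsine formula, the vector $x$ of its signs satisfies $\E x_ix_l=\frac2\pi B_{il}=W_{il}/(4\eta)$ for $i\ne l$. Take for $u_j$ the $j$-th block of $x/\sqrt3$.
\end{proof}

\section{The orbitope of the rotation group}\label{sec:orbitope}

When $A$ is semidefinite, we can change its sign, rescale it and conjugate it by a rotation. We therefore assume in this section that
\begin{equation}\label{eq:normal}
A=\diag(\alpha_1,\alpha_2,\alpha_3),\qquad1=\alpha_1\ge\alpha_2\ge\alpha_3\ge0 .
\end{equation}
The set $\cD$ consists of the symmetric matrices whose spectrum is majorized by that of $A$. Let $\cV$ be the group of the four diagonal matrices in $SO(3)$. If $P$ is uniform in $\cV$, then $\E P=0$, and $\E PBP$ is the diagonal part of $B$ for every matrix $B$.

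\begin{lemma}\label{lem:base}
For every $D\in\cD$ there is a random $R\in SO(3)$ such that $\E RAR^T=D$, $RAR^T\preceq4D$ always, and $RP$ has the same law as $R$ for every $P\in\cV$.
\end{lemma}

\begin{proof}
Write $D=O\Lambda O^T$ with $O\in SO(3)$ and $\Lambda$ diagonal. By Horn's theorem~\cite{Horn}, every vector majorized by the spectrum of $A$ is the diagonal of $O'AO'^T$ for some orthogonal $O'$. Apply this to the diagonal of $\Lambda$, and change the sign of $O'$ if needed so that $O'\in SO(3)$. Take $R=OPO'P'$ with $P,P'$ independent and uniform in $\cV$. The matrix $RAR^T$ depends only on $P$, and its four positive semidefinite values have average $D$.
\end{proof}

We will correlate independent rotations by adding to each of them a small linear combination of the others. The sum may leave $K$. The next lemma brings it back by a correction whose average over $\cV$ is zero. For $R\in SO(3)$ and a real $3\times3$ matrix $M$, let $U=R^TM$, let $U_0$ be the diagonal part of $U$, and define
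\[
\theta(R,M)=\sum_{p=1}^3|U_{pp}|+4|M|^2,\qquad\Phi(R,M)=\theta(R,M)R+R(U^T-U_0).
\]

\begin{lemma}\label{lem:correction}
On the ball $|M|\le1/6$ the following hold.
\begin{enumerate}
\item $R+M-\Phi(R,M)\in K$.
\item $\Phi(R,0)=0$, and $\Phi(R,\cdot)$ is Lipschitz with an absolute constant.
\item If $P$ is uniform in $\cV$, then $\E\,\Phi(RP,M)=0$ and $\E\,\Phi(RP,M)A(RP)^T=\theta(R,M)RAR^T$.
\end{enumerate}
\end{lemma}

\begin{proof}
We have $\theta\le\sqrt3/6+1/9<1/2$. The matrix $\Omega=U-U^T$ is skew and $|\Omega|\le2|M|$. Write
\[
(1-\theta)I+\Omega=(1-\theta)e^{\Omega/(1-\theta)}+B .
\]
Diagonalizing $\Omega$ and using $|e^{ix}-1-ix|\le x^2/2$, we see that $B$ has nuclear norm at most $|\Omega|^2/(2-2\theta)\le4|M|^2$. Thus $B+U_0\in\theta K$, and
\[
R+M-\Phi(R,M)=R\big((1-\theta)e^{\Omega/(1-\theta)}+B+U_0\big)\in K .
\]
Part~2 follows from the definition. For part~3, note that $\theta(RP,M)=\theta(R,M)$ and
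\begin{align*}
\Phi(RP,M)&=\theta RP+RP(U^T-U_0)P,\\
\Phi(RP,M)A(RP)^T&=\theta RAR^T+RP(U^T-U_0)AR^T.
\end{align*}
It remains to average over $P$.
\end{proof}

The rounding statement says that a target with small rows can be realized at its spectral bound, up to an error to which Lemma~\ref{lem:sine} applies. The vectors $b_j$ are needed only for $X$-controls. We write $e_1,e_2,e_3$ for the standard basis of $\R^3$.

\begin{proposition}\label{prop:rounding}
Assume~\eqref{eq:normal} and let $0<\eps\le10^{-3}$. Let $a$ be symmetric with zero diagonal blocks, $\lambda(a)\le1$ and $r(a)\le\eps$. Let $b_j\in\R^3$ satisfy $|b_j|\le\eps$. Then there are random $Q_j\in K$ and a symmetric matrix $W$ such that
\[
\E Q_j=b_je_1^T,\qquad a_{jk}+b_jb_k^T=\E\,Q_jAQ_k^T+W_{jk}\quad(j\ne k).
\]
Moreover $W\succeq-C_1\eps I$ and every row of $W$ has norm at most $C_1\eps$, where $C_1$ depends only on $A$.
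\end{proposition}

\begin{remark}
For random signs, the Gram--Schmidt walk design~\cite{HSSZ} gives upper bounds on the covariance in the semidefinite order that also avoid the factor $\pi/2$. Here we need equalities and rotation-valued variables, and we use a different construction.
\end{remark}

\section{Applications}\label{sec:applications}

\subsection{Networks with $X,Y$ controls}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
We may assume $a\ne0$. First let $A$ be indefinite, with $A_{pp}>0>A_{qq}$. Split $a=a_+-a_-$ into its positive and negative spectral parts. Since $a_\pm^2\preceq a^2$, the rows of $a_\pm$ have norm at most $r(a)$. Apply Lemma~\ref{lem:sine} to each part, and take $Q_j=u_je_p^T$ for $a_+$ and $Q_j=u_je_q^T$ for $a_-$. Lemma~\ref{lem:random} and subadditivity give
\[
T(a)\le12\big(A_{pp}^{-1}+|A_{qq}|^{-1}\big)r(a).
\]

Now assume~\eqref{eq:normal}. For any random rotations $R_j$, the block matrix $(\E R_jAR_k^T)_{j,k}$ is positive semidefinite and its diagonal blocks lie in $\cD$. By Lemma~\ref{lem:random}, $\lambda_\Gamma(a)\le T(a)$.

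For the upper bound, put $t=\lambda(a)+10^3r(a)$ and $\eps=r(a)/t$. Apply Proposition~\ref{prop:rounding} to $a/t$ with $b_j=0$, and then Lemma~\ref{lem:sine} to $W$. For $j\ne k$ this gives
\[
a_{jk}=t\,\E Q_jAQ_k^T+12C_1r(a)\,\E(u_je_1^T)A(u_ke_1^T)^T .
\]
Hence $T(a)\le\lambda(a)+(10^3+12C_1)r(a)$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:norms}]
We may assume $A\succeq0$. For $\rho'>\rho(w)$, the vector $v=(\rho'I-w)^{-1}\mathbf1$ has positive entries and satisfies $wv\le\rho'v$ entrywise. Put
\[
B_j=\sum_k\frac{v_k}{v_j}(a_{jk}a_{jk}^T)^{1/2}.
\]
The contribution of each edge to $a+\diag(B_j)$ is positive semidefinite, by the singular value decomposition of $a_{jk}$. Also $|B_j|\le\rho'$. For $s=1,2,3$, the $s$ largest eigenvalues of $B_j$ therefore have sum at most $\sqrt s\,\rho'\le(\rho'/\kappa)(\alpha_1+\dots+\alpha_s)$. A vector that is weakly majorized by $y$ lies coordinatewise below a vector that is majorized by $y$ \cite[5.A.9]{MOA}. So $B_j\preceq(\rho'/\kappa)D_j$ for some $D_j\in\cD$. Letting $\rho'\to\rho(w)$ gives $\lambda(a)\le\rho(w)/\kappa$, and Theorem~\ref{thm:main} gives the upper bound.

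Conversely, let the minimum defining $\kappa$ be attained by its $s$-th term. Let $\Pi$ be an orthogonal projection of rank $s$ in $\R^3$, and put $a=-w\otimes\Pi/\sqrt s$. Let $v$ be a unit eigenvector of $w$ with eigenvalue $\rho(w)$. Pairing $a+t\diag(D_j)\succeq0$ with $vv^T\otimes\Pi$ gives $\sqrt s\,\rho(w)\le t(\alpha_1+\dots+\alpha_s)$. On the complete graph we conclude that $T(a)\ge\lambda(a)\ge\rho(w)/\kappa$.
\end{proof}

\subsection{Networks with $X$-controls}

Here a pulse fixes every $X_j$ and multiplies $L_j$ by an arbitrary phase $z_j$. The drift is~\eqref{eq:HX} with all coefficients equal to one. Hence~\eqref{eq:HX} can be engineered if there are random phases with
\begin{equation}\label{eq:phases}
\E z_j=b_j,\qquad\E z_jz_k=c_{jk},\qquad\E z_j\bar z_k=d_{jk}\qquad(j\sim k).
\end{equation}
A condition whose prefactor in~\eqref{eq:HX} vanishes can be omitted. The remaining conditions are also necessary, by linear independence of Pauli strings. As in Lemma~\ref{lem:random}, it is enough to have $|z_j|\le1$. In terms of $u_j=(\re z_j,\im z_j)$, the conditions~\eqref{eq:phases} read $\E u_j=b_j$ and $\E u_ju_k^T=a_{jk}$.

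\begin{proof}[Proof of Theorem~\ref{thm:X}, part 1]
For necessity, the second moment matrix of $(1,u_1,\dots,u_N)$ satisfies~\eqref{eq:momentX} with $t=1$.

For sufficiency we may assume $r_X>0$. Put $t=\lambda_X+10^3r_X$ and $\eps=r_X/t$. Let $a'$ be $a/t-bb^T/t^2$ with its diagonal blocks replaced by zero. Condition~\eqref{eq:momentX} is feasible for this $t$. Taking a Schur complement, and adding back the blocks $b_jb_j^T/t^2$, gives $a'+\diag(D_j/t)\succeq0$. The definition of $r_X$ gives $r(a')\le\eps$ and $|b_j/t|\le\eps$.

Embed $\R^2$ in $\R^3$ and apply Proposition~\ref{prop:rounding} to $a'$ and $b/t$, with $e_1e_1^T$ in the role of $A$. Then apply Lemma~\ref{lem:sine} to $W$. Projecting back to $\R^2$, we get random vectors $u_j$ (the projections of $Q_je_1$) and centered random vectors $u_j'$, all in the unit disc, with
\[
b_j=t\,\E u_j,\qquad a_{jk}=t\,\E u_ju_k^T+12C_1r_X\,\E u_j'u_k'^T\quad(j\ne k).
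\]
If $t+12C_1r_X\le1$, use $u$ with probability $t$, use $u'$ with probability $12C_1r_X$, and use zero otherwise. This gives~\eqref{eq:phases}.
\end{proof}

\subsection{The case $\gamma=\delta$}

In this case the coefficients $c_{jk}$ play no role, and the exact results follow from one observation about maxima on a torus.

\begin{lemma}\label{lem:torus}
Let $W$ be Hermitian with zero diagonal, and let $h$ be the maximum of $f(z)=\sum_{j,k}W_{jk}z_j\bar z_k$ over $|z_j|=1$. Then there are $\mu_j\ge0$ with $\sum_j\mu_j=h$ and $|W_{jk}|\le\sqrt{\mu_j\mu_k}$ for all $j,k$.
\end{lemma}

\begin{proof}
Absorbing phases into $W$, we may assume that the maximum is attained at $z=\mathbf1$. Put $\mu_j=\sum_kW_{jk}$. As a function of $z_j$ alone, $f$ equals $2\re(\mu_jz_j)$ plus a constant. Hence $\mu_j$ is real and nonnegative, and $\sum_j\mu_j=f(\mathbf1)=h$.

Now change two coordinates to $z_j=1-x$ and $z_k=1-y$, with $x,y\ne0$. These are phases exactly when $\re(1/x)=\re(1/y)=1/2$. The inequality $f(z)\le h$ becomes $2\re(W_{jk}x\bar y)\le\mu_j|x|^2+\mu_k|y|^2$. With $u=x/y$, it reads
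\[
2\re(W_{jk}u)\le\mu_j|u|^2+\mu_k .
\]
Every nonreal $u$ occurs: choose $s\in\R$ with $\re(u(\frac12+is))=\frac12$, and set $1/x=\frac12+is$ and $y=x/u$. By continuity the inequality holds for all $u\in\C$. This forces $|W_{jk}|^2\le\mu_j\mu_k$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:X}, parts 2 and 3]
Index $\hat d$ by $0,\dots,N$ and suppose that $\rho(w)\le1$. For every $W$ as in Lemma~\ref{lem:torus},
\[
\sum_{j,k}W_{jk}\hat d_{jk}\le\sum_{j,k}w_{jk}\sqrt{\mu_j\mu_k}\le\rho(w)h\le h .
\]
By the separation theorem, there are random phases with $\hat d_{jk}=\E z_j\bar z_k$ for all $j\ne k$. The phases $z_j\bar z_0$ satisfy the first and third conditions in~\eqref{eq:phases}. Conversely, if $\Gamma$ is complete and $\omega\delta\ne0$, those conditions force $I+\hat d\succeq0$. This fails for $\hat d=-w$ when $\rho(w)>1$.

For part~3, join the vertex $0$ to every vertex of $\Gamma$. The new graph has clique number $q+1$. By the Motzkin--Straus theorem~\cite{MS}, the sum of $v_j^2v_k^2$ over its edges is at most $q/(2q+2)$ for every real unit vector $v$. As in~\cite{Nik}, the Cauchy--Schwarz inequality then gives
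\[
\rho(w)^2\le\frac{2q}{q+1}\Big(\sum_j|b_j|^2+\sum_{j\sim k}|d_{jk}|^2\Big),
\]
and part~2 applies. For optimality, let $\hat d$ equal $-s<0$ on the edges of a $(q+1)$-clique and zero elsewhere. If $\omega\delta\ne0$, positivity of the moment matrix on this clique requires $s\le1/q$. At $s=1/q$ the sum of squares is $(q+1)/(2q)$.
\end{proof}

\appendix
\section{Proof of Propositions~\ref{prop:rounding} and~\ref{prop:limits}}

We assume~\eqref{eq:normal} throughout. The letter $C$ denotes constants that depend only on $A$.

\begin{proof}[Proof of Proposition~\ref{prop:rounding}]
Steps~1 and~2 construct the $Q_j$. Steps~3 to~5 bound the errors in operator norm.

\medskip\noindent\emph{Step 1: a square root.}
Choose $D_j\in\cD$ with $a+\diag(D_j)\succeq0$. The $D_j$ may be singular, so we regularize them by setting $\tilde D_j=\frac12\big(D_j+(D_j^2+8\eps^2I)^{1/2}\big)$. Then
\[
\tilde D_j=D_j+2\eps^2\tilde D_j^{-1},\qquad\sqrt2\,\eps I\preceq\tilde D_j\preceq\tfrac32I .
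\]
Define
\[
\Sigma=a+\diag(\tilde D_j),\qquad\Sigma'=(\Sigma-2I)_+,\qquad S=(\Sigma-\Sigma')^{1/2},\qquad V_j=\sum_{k\ne j}S_{jk}S_{kj}.
\]
Both $\Sigma$ and $S$ are positive definite, and $\|S\|\le\sqrt2$.

Fix $j$. Let $v$ run over an orthonormal eigenbasis of $\tilde D_j$, placed in the $j$-th block of $\R^{3N}$, and let $\nu$ be the eigenvalue of $v$. Then $(\Sigma-\nu I)v=av$ and $\sum_v|av|^2\le\eps^2$. Also $v^TV_jv\le|(S-\sqrt\nu I)v|^2$. For $x\ge0$ and $0<\nu\le3/2$ we have
\[
(x-2)_+^2\le(x-\nu)^2,\qquad\nu(x-2)_+\le(x-\nu)^2,\qquad\nu\big(\sqrt{\min(x,2)}-\sqrt\nu\big)^2\le(x-\nu)^2 ,
\]
where the second inequality follows from $(x-\nu)^2\ge4(x-2)(2-\nu)$. Apply these inequalities to $\Sigma$, evaluate at $v$, and sum over $v$. The first shows that every row of $\Sigma'$ has norm at most $\eps$. The other two give
\[
\Tr(\tilde D_j\Sigma'_{jj})\le\eps^2,\qquad\Tr(\tilde D_jV_j)\le\eps^2 .
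\]
The positive semidefinite matrices $\Sigma'_{jj}$ and $V_j$ are therefore both at most $\eps^2\tilde D_j^{-1}$. Since $(S_{jj})^2+V_j=\tilde D_j-\Sigma'_{jj}$, we obtain
\[
\Pi_j:=(S_{jj})^2-D_j=2\eps^2\tilde D_j^{-1}-\Sigma'_{jj}-V_j\succeq0 .
\]
Moreover $\Pi_j+V_j\preceq2\eps^2\tilde D_j^{-1}$, so that
\begin{equation}\label{eq:small}
\Pi_j+V_j\preceq\sqrt2\,\eps I,\qquad\Tr\big(D_j(\Pi_j+V_j)\big)\le6\eps^2 .
\end{equation}
In particular, $\sum_{k\ne j}|S_{jk}|^2=\Tr V_j\le5\eps$.

\medskip\noindent\emph{Step 2: the random matrices.}
Let $R_j$ be given by Lemma~\ref{lem:base} for $D_j$, and let $s_j$ be uniform in $\{\pm1\}^3$, all independent. Define the $3\times3$ matrices
\[
n_j=\Pi_j^{1/2}s_je_1^T,\qquad\zeta_j=(S_{jj})^{-1}(R_jA^{1/2}+n_j),\qquad m_j=\sum_{k\ne j}S_{jk}\zeta_k .
\]
The $\zeta_j$ are independent, each of their columns has a symmetric law, and $\E\zeta_j\zeta_j^T=I$. Since $R_jAR_j^T\preceq4(S_{jj})^2$ and $\Pi_j\preceq(S_{jj})^2$, we have $|\zeta_j|\le\sqrt{12}+\sqrt3<6$. Expanding the moments of a sum of independent centered terms gives
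\begin{equation}\label{eq:moments}
\E m_jm_j^T=V_j,\qquad\E|m_j|^2\le5\eps,\qquad\E|m_j|^4\le C\eps^2 .
\end{equation}

Let $\alpha_*$ be the smallest positive $\alpha_p$, and put $\tau=\sqrt{\alpha_*}/36$. Let $\bar m_j$ be $m_j$ with each entry clipped to $[-\tau,\tau]$. By symmetry, $\E\bar m_j=0$. With $A^{-1/2}$ understood as zero on $\ker A$, set
\[
M_j=b_je_1^T+n_j+\bar m_jA^{-1/2},\qquad Q_j=R_j+M_j-\Phi(R_j,M_j).
\]
Then $|M_j|\le\eps+\sqrt{5\eps}+1/12\le1/6$, so $Q_j\in K$ by Lemma~\ref{lem:correction}. Also $\E|M_j|^2\le C\eps$. Since $M_j$ does not involve $R_j$, part~3 of that lemma shows that
\begin{equation}\label{eq:centered}
\Phi(R_j,M_j)\text{ has mean zero when averaged over $R_j$ alone.}
\end{equation}
In particular, $\E Q_j=b_je_1^T$.

Put $g_j=m_j-\bar m_j$ and $h_j=\Phi(R_j,M_j)A^{1/2}$. Stack the $\zeta_j,g_j,h_j$ into $3N\times3$ matrices $\zeta,g,h$. The columns of $m_j$ with $\alpha_p=0$ vanish, and hence
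\begin{equation}\label{eq:decomposition}
(Q_j-b_je_1^T)A^{1/2}=(S\zeta-g-h)_j .
\end{equation}

\medskip\noindent\emph{Step 3: $\|\E gg^T\|\le C\eps^2$.}
Fix $v\in\R^{3N}$ and $p\in\{1,2,3\}$. The vector $x=\zeta e_p$ has a symmetric law and independent blocks of norm at most $6$. Let $S^\circ$ be $S$ with its diagonal blocks replaced by zero, so that $\|S^\circ\|\le2\sqrt2$. The function
\[
\phi(x)=\sum_{i=1}^{3N}\big(v_i(S^\circ x)_i-\tau|v_i|\big)_+
\]
is convex, and $\langle v,ge_p\rangle=\phi(x)-\phi(-x)$. It has a subgradient $S^\circ y$, where $y_i=v_i$ if the $i$-th summand is positive and $y_i=0$ otherwise.

Let $x^{(k)}$ be $x$ with its $k$-th block resampled independently. The Efron--Stein inequality \cite[Theorem~3.1]{BLM} states that $\Var\phi(x)\le\sum_k\E(\phi(x)-\phi(x^{(k)}))_+^2$. By convexity, the right side is at most $144\,\E|S^\circ y|^2$. Using the fourth moment in~\eqref{eq:moments}, we get
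\[
\E\langle v,ge_p\rangle^2\le4\Var\phi(x)\le C\sum_iv_i^2\,\mathbb P\big(|(S^\circ x)_i|>\tau\big)\le C\eps^2|v|^2 .
\]
Summing over $p$ proves the claim.

\medskip\noindent\emph{Step 4: $\|\E hh^T\|\le C\eps$.}
We use a discrete form of the standard $L^2$ estimate for Skorokhod integrals. Let $\E_k$ denote averaging over $(R_k,s_k)$. The operators $\partial_k=I-\E_k$ are commuting orthogonal projections in $L^2$. Fix $p$ and $v=(v_1,\dots,v_N)$ with $v_j\in\R^3$, and put $F_j=\langle v_j,h_je_p\rangle$. By~\eqref{eq:centered}, $\partial_jF_j=F_j$. For $j\ne k$ it follows that
\[
\E F_jF_k=\E(\partial_kF_j)(\partial_jF_k)\le\tfrac12\E(\partial_kF_j)^2+\tfrac12\E(\partial_jF_k)^2 .
\]
Changing $(R_k,s_k)$ changes $M_j$ by at most $C|S_{jk}|$. By part~2 of Lemma~\ref{lem:correction}, we have $|\partial_kF_j|\le C|v_j||S_{jk}|$ and $|F_j|\le C|v_j||M_j|$. Therefore
\[
\E\Big(\sum_jF_j\Big)^2\le\sum_j\Big(\E F_j^2+\sum_{k\ne j}\E(\partial_kF_j)^2\Big)\le C\eps|v|^2 ,
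\]
and we again sum over $p$.

\medskip\noindent\emph{Step 5: $\|\E h\zeta^T\|\le C\eps$.}
By~\eqref{eq:centered}, $\E h_j\zeta_k^T=0$ for $k\ne j$, and $\E h_jn_j^T=0$. So $\E h\zeta^T$ is block diagonal. By part~3 of Lemma~\ref{lem:correction}, its blocks are
\[
\E h_j\zeta_j^T=\E\big[\theta(R_j,M_j)\,R_jAR_j^T\big](S_{jj})^{-1}.
\]
Since $\|R_jAR_j^T(S_{jj})^{-1}\|\le\|A^{1/2}R_j^T(S_{jj})^{-1}\|\le2$, it suffices to prove that $\E\theta(R_j,M_j)\le C\eps$.

We know that $\E|M_j|^2\le C\eps$, so it remains to bound $\E|\langle R_je_p,M_je_p\rangle|$. This is zero if $\alpha_p=0$. Otherwise
\[
M_je_p=\langle e_1,e_p\rangle b_j+\alpha_p^{-1/2}(n_j+m_j-g_j)e_p .
\]
Here $|b_j|\le\eps$ and $\E|g_j|\le\E|m_j|^2/\tau\le C\eps$. The vectors $R_je_p$ and $(n_j+m_j)e_p$ are independent, and their second moment matrices are at most $D_j/\alpha_p$ and $\Pi_j+V_j$ respectively. By~\eqref{eq:small},
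\[
\E\langle R_je_p,(n_j+m_j)e_p\rangle^2\le\alpha_p^{-1}\Tr\big(D_j(\Pi_j+V_j)\big)\le C\eps^2 .
\]
This proves the claim.

\medskip\noindent\emph{Step 6: conclusion.}
Let $W'=S^2-\E(S\zeta-g-h)(S\zeta-g-h)^T$. Since $\E\zeta\zeta^T=I$,
\[
\|W'\|\le2\|S\|\big(\|\E g\zeta^T\|+\|\E h\zeta^T\|\big)+2\|\E gg^T\|+2\|\E hh^T\| .
\]
The Cauchy--Schwarz inequality gives $\|\E g\zeta^T\|\le\|\E gg^T\|^{1/2}$. Steps~3 to~5 now give $\|W'\|\le C\eps$. For $j\ne k$, equation~\eqref{eq:decomposition} yields
\[
a_{jk}=(S^2+\Sigma')_{jk}=\E Q_jAQ_k^T-b_jb_k^T+(W'+\Sigma')_{jk}.
\]
The matrix $\Sigma'$ is positive semidefinite and its rows have norm at most $\eps$. Thus $W=W'+\Sigma'$ has the required properties.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:limits}]
For parts~1 and~2 we use a sampled version of the usual example for the positive semidefinite Grothendieck problem with a rank constraint; see~\cite{BOV}. Let $y_1,\dots,y_N$ be independent standard Gaussian vectors in $\R^n$, where $N=\ell n$, the integer $\ell$ is fixed, and $n\to\infty$. Put
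\[
\Theta=\max_{x_j\in\R^9,\ |x_j|=1}\Big|\sum_jx_jy_j^T\Big|=\max_{M\in\R^{9\times n},\ |M|=1}\ \sum_j|My_j| .
\]
For $|M|=1$, the variable $|My_1|$ is nonconstant and has second moment one. Its law depends only on the nine singular values of $M$. By compactness, $\E|My_1|\le\vartheta_0$ for an absolute constant $\vartheta_0<1$.

Let $\chi_j\in\R$ and $\chi_j'\in\R^9$ be further independent standard Gaussians. Symmetrization, followed by the Sudakov--Fernique comparison conditionally on the $y_j$ (see~\cite{LT}), gives
\[
\E\Theta-\vartheta_0N\le\sqrt{2\pi}\,\E\max_M\sum_j\chi_j|My_j|\le\sqrt{2\pi}\,\E\max_M\sum_j\langle\chi_j',My_j\rangle\le\sqrt{18\pi nN}.
\]
Fix $\ell$ so large that the right side is less than $(1-\vartheta_0)N$. By Markov's inequality, there is $\vartheta<1$ such that $\Theta\le\vartheta N$ with probability bounded away from zero.

Let $J_{jk}=\langle y_j,y_k\rangle/n$. Gaussian and chi-square tail bounds show that, with probability tending to one and uniformly in $j$,
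\[
J_{jj}=1+o(1),\qquad\max_{k\ne j}|J_{jk}|=o(1),\qquad\sum_{k\ne j}J_{jk}^2=\ell+o(1).
\]
For each large $n$, fix an outcome with these properties and with $\Theta^2/n\le\vartheta^2\ell N$.

\emph{Part 1.} On the complete graph take $a_{jk}=J_{jk}A$ for $j\ne k$. Since $J\succeq0$, we have $\lambda(a)\le1+o(1)$, and the claims about the rows follow from the last display. Let $t=T(a)$ and take random rotations $R_j$ from Lemma~\ref{lem:random}. The matrices $x_j=R_jA^{1/2}/\sqrt{\Tr A}$ are unit vectors of $\R^9$, and $J_{jk}=t\,\E\langle x_j,x_k\rangle$ for $j\ne k$. Therefore
\[
(\ell+o(1))N=t\,\E\sum_{j\ne k}J_{jk}\langle x_j,x_k\rangle\le t\,\Theta^2/n\le t\vartheta^2\ell N ,
\]
so $t\ge\vartheta^{-2}-o(1)$.

\emph{Part 2.} Take vertices $(i,j)$ with $i\le n$ and $j\le N$. Join $(i,j)$ to $(i',k)$ when $i\ne i'$, and give this edge the block $-J_{jk}A/(n-1)$. Then $r(a)=O(n^{-1/2})$. The positive semidefinite matrix $\frac1{n-1}(nI-\mathbf1\mathbf1^T)\otimes J\otimes A$ agrees with $a$ on the edges, so $\lambda_\Gamma(a)\le1+o(1)$. With $t=T(a)$ and unit vectors $x_{ij}$ defined as in part~1, put $B_i=n^{-1/2}\sum_jx_{ij}y_j^T$. Then
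\[
0\le\frac1n\,\E\Big|\sum_iB_i\Big|^2\le\frac{\Theta^2}n-\frac{|J|^2}t ,
\]
and again $t\ge\vartheta^{-2}-o(1)$.

\emph{Part 3.} We may assume $a\ne0$ and rescale so that $\lambda_\Gamma(a)=1$. Increasing diagonal entries if necessary, we find $\Sigma\succeq0$ with unit diagonal that agrees with $a$ on the edges. Let $x$ be a centered Gaussian vector with covariance $\Sigma$, and let $\bar x$ be $x$ clipped entrywise to $[-L,L]$, where $L\ge1$. Each entry of $x-\bar x$ has $L^2$ norm at most $Ce^{-L^2/4}$. By the Cauchy--Schwarz inequality, the entries of $\Sigma-\E\bar x\bar x^T$ obey a bound of the same form.

Let $W$ be this difference restricted to the edge blocks. Then $\|W\|\le C\Delta e^{-L^2/4}$. The blocks of $\bar x$ have norm at most $\sqrt3L$, so Lemmas~\ref{lem:random} and~\ref{lem:sine} give $T(a)\le3L^2+C\Delta e^{-L^2/4}$. Choose $L^2=4\log(2+\Delta)$.
\end{proof}

\end{document}
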